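# A pathwise proof of the rate of convergence for regression on a Poisson point process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Poisson point process $X$ with unknown intensity and a bounded response $Y$. Cadre and Truquet estimated $r(X)=\mathbb E(Y|X)$ through its chaos expansion, bounded the risk of their estimator $\hat r$, and found its exact logarithmic rate. We give a short proof of both results. The main observation is that estimating the intensity only multiplies a certain random signed measure by a density close to $1$. A single bound on the total variation of this measure then controls both the plug-in error and the variance.

*Mathematics Subject Classification.* 62G05, 62G08.

*Keywords and phrases.* Regression estimation, Poisson point process, chaos expansion, total variation.

## 1. Introduction

### 1.1. Regression estimation by chaos expansion

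Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. We wish to recover $r(X)=\mathbb E(Y|X)$ from the last $n$ pairs. When $X$ is infinite-dimensional, methods that ignore its law, such as nearest neighbors, typically converge at a logarithmic rate (see Biau *et al.* [2]).

For a Poisson covariate, Cadre and Truquet [4] obtained a faster rate by estimating the first terms of the chaos expansion of $r(X)$. Their approach was taken up by Cadre *et al.* [3], for finite expansions in a semiparametric setting, and by Bertin and Klutchnikoff [1], for a Brownian covariate. These works concern other estimators, and the only proof of the theorems of [4] that we know is the original one.

Most of that proof deals with the estimated intensity, which appears in a denominator and in the compensators of two nested multiple integrals. These three occurrences are replaced one at a time, by means of a deviation inequality, a bound for perturbed chaos, and two further lemmas on mixed moments and double sums ([4], Lemmas 4.1–4.4). Here all three are removed together, by one pathwise identity and Minkowski's inequality.

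The estimator and the theorems belong to [4], as does the general scheme: truncation, comparison with the case of a known intensity, bias and variance. No result of [4] is used in our proofs.

### 1.2. Poisson chaos

Let $X$ be a Poisson point process on a compact set $\mathbb X\subset\mathbb R^d$, with finite mean measure $\mu=\varphi\lambda$, where $\lambda$ is the Lebesgue measure. Almost surely, $X$ is a sum of Dirac masses at finitely many distinct points, so $X-\mu$ is a finite signed measure. Write $\Delta_k$ for the set of points of $\mathbb X^k$ with distinct coordinates. For bounded $g$, the $k$th chaos is the ordinary integral
$$I_k(g)=\int_{\Delta_k}g\,\mathrm d(X-\mu)^{\otimes k}.$$
It is centered and, with a bar denoting symmetrization,
$$\mathbb E I_k(g)I_\ell(g')=\mathbf 1_{\{k=\ell\}}\,k!\int\bar g\,\bar g'\,\mathrm d\mu^{\otimes k}\tag{1.1}$$
(see Last [6], Section 3). This isometry extends $I_k$ to $\mathbb L^2(\mu^{\otimes k})$. If $\mathbb EY^2<\infty$, the Wiener–Itô expansion, in the form given by Last and Penrose ([7], Theorem 1.3), reads
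$$r(X)=\mathbb EY+\sum_{k\ge1}\frac{I_k(f_k)}{k!},\qquad f_k(x)=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,\mathbb E\,r\Big(X+\sum_{j\in S}\delta_{x_j}\Big),\tag{1.2}$$
where the series converges in $\mathbb L^2$ and the second equality holds almost everywhere. Since $f_k$ is symmetric, it follows that
$$\mathbb E\,YI_k(g)=\int f_k\,g\,\mathrm d\mu^{\otimes k}.\tag{1.3}$$
We also use Campbell's formulas (see Kingman [5], Section 3.2): for bounded $\gamma$,
$$\mathbb E\int\gamma\,\mathrm dX=\int\gamma\,\mathrm d\mu,\qquad \ln\mathbb E\exp\int\gamma\,\mathrm d(X-\mu)=\int(\mathrm e^\gamma-1-\gamma)\,\mathrm d\mu.\tag{1.4}$$

Section 2 recalls the estimator and the theorems, and Section 3 proves them. Section 4 contains two auxiliary lemmas and a discussion of the domain.

## 2. Regression estimate

### 2.1. Model and idea of the proof

*The domain.* Until Section 4.3, $\mathbb X=[-M,M]^d$. In [4], $\mathbb X$ is introduced as a compact subset of this cube, but the proof treats the cube itself (see the bias computation in Lemma 4.1 there). Section 4.3 shows that the theorems are false for arbitrary compact sets, and extends them to regular ones.

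*The idea.* The measures $X$ and $\lambda$ are mutually singular. Hence, for any bounded function $\theta$, and provided $\varphi>0$,
$$X-\theta\lambda=a\cdot(X-\mu),\qquad\text{where } a=\begin{cases}1&\text{at the points of }X,\\ \theta/\varphi&\text{elsewhere.}\end{cases}\tag{2.1}$$
Thus a wrong compensator acts as a weight in the integrand. In a multiple integral, these weights multiply.

### 2.2. The estimator

Let $h,b,\rho$ be positive sequences tending to $0$, and let $N\ge1$ be a sequence of integers tending to infinity with $n$. Let $W$ be a bounded, compactly supported probability density on $\mathbb R^d$, and $J$ a continuous symmetric density on $[-1,1]$, extended by $0$. Put $W_h=h^{-d}W(\cdot/h)$, $J_b=b^{-1}J(\cdot/b)$ and $g^{\otimes k}(x)=g(x_1)\cdots g(x_k)$.

*Intensity.* For $z,t\in\mathbb X$, the reflected kernel and the leave-one-out estimates of $\varphi$ are
$$K_b(z,t)=\prod_{j=1}^d\big(J_b(z_j-t_j)+J_b(2M+z_j+t_j)+J_b(2M-z_j-t_j)\big),$$
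$$\hat\varphi_i(z)=\frac1n\sum_{j\ne i}\int K_b(z,t)\,X_j(\mathrm dt).$$

*Regression function.* With $\bar Y_n$ the mean of $Y_1,\dots,Y_n$, set
$$\hat I_k=\frac1n\sum_{i=1}^nY_i\int_{\Delta_k^2}\frac{W_h^{\otimes k}(x-y)}{(\hat\varphi_i+\rho)^{\otimes k}(x)}\,(X_i-\hat\varphi_i\lambda)^{\otimes k}(\mathrm dy)\,(X-\hat\varphi_i\lambda)^{\otimes k}(\mathrm dx),$$
$$\hat r(X)=\bar Y_n+\sum_{k=1}^N\frac{\hat I_k}{k!}.$$

### 2.3. Results

The assumptions are those of [4], with positive constants $L_1,L_2,C_1,C_2$.

**H1.** $Y$ is bounded.

**H2.** $\varphi$ is $L_1$-Lipschitz and $\inf_{\mathbb X}\varphi>0$.

**H3.** For every $k\ge1$, $f_k$ is $L_2^k$-Lipschitz on $\mathbb X^k$.

**H4.** $\min(nb^{d+2},\,nh^{dN+1},\,nb^d\rho^3/N)\ge C_1$ and $b^2+\rho\le C_2h^{dN+1}$.

We write $\ln_2n=\ln\ln n$.

**Theorem 2.1** (Cadre and Truquet). *Under H1–H4, there is a constant $C\ge1$ such that, for all $n$,*
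$$\mathbb E\big(\hat r(X)-r(X)\big)^2\le C^N\Big(h+\frac1{N!}\Big).\tag{2.2}$$
*Suppose in addition that, for large $n$,*
$$N=\Big\lfloor\sqrt{\frac{2\alpha\ln n}{d\ln_2n}}\Big\rfloor,\qquad h=\mathrm e^{-N\ln N-u_N},\tag{2.3}$$
*with $\alpha>0$ and $0\le u_N=o(N\ln N)$. Then*
$$\limsup_{n\to\infty}\frac{\ln\mathbb E(\hat r(X)-r(X))^2}{\sqrt{\ln n\ln_2n}}\le-\sqrt{\frac\alpha{2d}}.$$

**Theorem 2.2** (Cadre and Truquet). *Under all the assumptions of Theorem 2.1, if $\inf_{k\ge1}\|f_k\|_{\mathbb L^2(\mu^{\otimes k})}>0$ and $u_N/N\to\infty$, then*
$$\lim_{n\to\infty}\frac{\ln\mathbb E(\hat r(X)-r(X))^2}{\sqrt{\ln n\ln_2n}}=-\sqrt{\frac\alpha{2d}}.$$

## 3. Proofs of Theorems 2.1 and 2.2

From now on H1–H4 hold, and $\|\cdot\|_p$ is the norm of $\mathbb L^p(\mathbb P)$. The letter $C\ge1$ stands for various constants that depend neither on $n$, nor on $k$, nor on points of $\mathbb X$. By H1, (1.2) and the continuity of $f_k$,
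$$\sup|f_k|\le2^k\|Y\|_\infty.\tag{3.1}$$
Both theorems follow from the next lemma, which is proved at the end of the section.

**Lemma 3.1.** *For $1\le k\le N$,*
$$\Big\|\frac{\hat I_k-I_k(f_k)}{k!}\Big\|_2^2\le C^k\Big(\frac{b^2+\rho+1/n}{h^{dk}}+h\Big).$$

**Proof of Theorem 2.1.** Let $r_N(X)$ be the series (1.2) stopped at $k=N$. By H4, the bound of Lemma 3.1 is at most $C^Nh$, and $\operatorname{var}\bar Y_n\le C/n\le Ch$. The triangle inequality gives
$$\|\hat r(X)-r_N(X)\|_2^2\le C^Nh.\tag{3.2}$$
By (1.1), (3.1) and the inequality $k!\ge N!\,(k-N)!$,
$$\tau_N:=\|r(X)-r_N(X)\|_2^2=\sum_{k>N}\frac1{k!}\int f_k^2\,\mathrm d\mu^{\otimes k}\le\frac{C^N}{N!}.\tag{3.3}$$
This proves (2.2). Under (2.3),
$$\ln\frac1h\sim\ln N!\sim N\ln N\sim\sqrt{\frac\alpha{2d}\ln n\ln_2n},\tag{3.4}$$
while $\ln C^N=o(N\ln N)$. The second assertion follows. ∎

**Proof of Theorem 2.2.** The first term of the series (3.3) gives $\tau_N\ge1/(C(N+1)!)$. As $N!\le N^N$ and $u_N/N\to\infty$, (3.2) yields
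$$\|\hat r(X)-r_N(X)\|_2^2/\tau_N\le C^N\mathrm e^{-u_N}\to0.$$
Hence $\|\hat r(X)-r(X)\|_2^2\sim\tau_N$ by the triangle inequality. The two bounds on $\tau_N$ show that $\ln\tau_N\sim-N\ln N$, and (3.4) concludes. ∎

**Proof of Lemma 3.1.** Fix $k\le N$. Put $w(x,y)=W_h^{\otimes k}(x-y)/\varphi^{\otimes k}(x)$, and define finite signed measures on $\Delta_k^2$ by
$$\nu_i(\mathrm dx,\mathrm dy)=\frac{Y_i}{k!}\,w(x,y)\,(X_i-\mu)^{\otimes k}(\mathrm dy)\,(X-\mu)^{\otimes k}(\mathrm dx).$$
Let $T_i=\nu_i(\Delta_k^2)$ and $\bar T=n^{-1}\sum_iT_i$. The total variation $Z=|\nu_1|(\Delta_k^2)$ satisfies
$$Z\le\frac{\|Y\|_\infty}{k!}\int_{\Delta_k^2}w(x,y)\,(X_1+\mu)^{\otimes k}(\mathrm dy)\,(X+\mu)^{\otimes k}(\mathrm dx).$$
Apply Lemma 4.2 in $x$, conditionally on $X_1$, and then in $y$. The factorials cancel, and
$$\mathbb EZ^2\le C^k\int w^2\,\mathrm d\mu^{\otimes 2k}\le C^kh^{-dk},\tag{3.5}$$
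because $\int W_h^2\,\mathrm d\lambda\le Ch^{-d}$. We now bound the three terms of
$$\frac{\hat I_k-I_k(f_k)}{k!}=\Big(\frac{\hat I_k}{k!}-\bar T\Big)+\Big(\bar T-\mathbb E(T_1|X)\Big)+\Big(\mathbb E(T_1|X)-\frac{I_k(f_k)}{k!}\Big).$$

*Step 1: plug-in error.* Let $U_i=\hat\varphi_i/\varphi$ and $V_i=\varphi/(\hat\varphi_i+\rho)$. Identity (2.1), applied to $X$ and to $X_i$, gives
$$\frac{\hat I_k}{k!}=\frac1n\sum_{i=1}^n\int Q_i\,\mathrm d\nu_i,\qquad Q_i(x,y)=\prod_{j=1}^kV_i(x_j)\prod_{j:\,x_j\notin X}U_i(x_j)\prod_{j:\,y_j\notin X_i}U_i(y_j).$$
Condition on $(X,X_1,Y_1)$. This fixes $\nu_1$ and the list of factors in $Q_1(x,y)$, and does not change the law of $\hat\varphi_1$. There are at most $3k\le3N$ factors. By Lemma 4.1, each has the form $1+e$ with $\|e\|_{6N}\le\varepsilon:=C(b+\sqrt\rho)$. By Hölder's inequality, a product of $m\le3N$ such errors $e$ has $\mathbb L^2$-norm at most $\varepsilon^m$. Expanding $Q_1$, we get, conditionally and for every $(x,y)$,
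$$\|Q_1(x,y)-1\|_2\le(1+\varepsilon)^{3k}-1\le C^k\varepsilon.$$
By Minkowski's integral inequality, the conditional $\mathbb L^2$-norm of $\int(Q_1-1)\,\mathrm d\nu_1$ is at most $C^k\varepsilon Z$. The variables $\int(Q_i-1)\,\mathrm d\nu_i$ all have the same law, so
$$\|\hat I_k/k!-\bar T\|_2^2\le C^k\varepsilon^2\,\mathbb EZ^2\le C^k(b^2+\rho)h^{-dk}.$$

*Step 2: variance.* Given $X$, the $T_i$ are independent and identically distributed, and $|T_1|\le Z$. Hence
$$\|\bar T-\mathbb E(T_1|X)\|_2^2\le\mathbb EZ^2/n\le C^kh^{-dk}/n.$$

*Step 3: bias.* Put $F=f_k\varphi^{\otimes k}$. By Fubini's theorem and (1.3), $\mathbb E(T_1|X)=I_k(g_k)/k!$, where
$$g_k(x)=\frac1{\varphi^{\otimes k}(x)}\int_{\mathbb X^k}W_h^{\otimes k}(x-y)F(y)\,\mathrm dy.$$
By H2, H3 and (3.1), $F$ is bounded by $C^k$ and is $C^k$-Lipschitz. Choose $R$ such that $W$ vanishes outside the ball of center $0$ and radius $R$.

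If every $x_j$ is farther than $Rh$ from the complement of $\mathbb X$, then $W_h^{\otimes k}(x-\cdot)$ is a probability density on $\mathbb X^k$, supported within distance $\sqrt kRh$ of $x$. In that case $|g_k(x)-f_k(x)|\le C^kh$. The remaining points $x$ form a set of measure at most $C^kh$, on which $|g_k-f_k|\le C^k$. Therefore, by (1.1),
$$\Big\|\mathbb E(T_1|X)-\frac{I_k(f_k)}{k!}\Big\|_2^2\le\frac1{k!}\int(g_k-f_k)^2\,\mathrm d\mu^{\otimes k}\le C^kh.$$
The three steps together prove the lemma. ∎

## 4. Auxiliary results

### 4.1. One moment of the intensity estimate

Like Lemma 4.1 of [4], the next lemma starts from Campbell's formulas. We need the Laplace transform at only two points, and no tail estimate.

**Lemma 4.1.** *For all $z\in\mathbb X$,*
$$\|U_1(z)-1\|_{6N}+\|V_1(z)-1\|_{6N}\le C(b+\sqrt\rho).$$

*Proof.* Clearly $0\le K_b\le Cb^{-d}$ and $\int_{\mathbb X} K_b(z,t)\,\mathrm dt\le3^d$. When $b\le2M$, this integral equals $1$: by symmetry of $J$, the $j$th factor integrates to $\int_{z_j-3M}^{z_j+3M}J_b=1$. Moreover $K_b(z,t)=0$ unless $\max_j|z_j-t_j|\le b$, since $2M\pm(z_j+t_j)\ge|z_j-t_j|$. By H2 and H4, the mean $\psi(z)=\mathbb E\hat\varphi_1(z)=\frac{n-1}n\int K_b(z,\cdot)\,\mathrm d\mu$ thus satisfies
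$$|\psi-\varphi|\le C(b+1/n)\le Cb\qquad\text{and}\qquad 1/C\le\psi+\rho\le C.\tag{4.1}$$
This holds for large $n$, and then for all $n$ after enlarging $C$.

Let $\xi=\hat\varphi_1(z)-\psi(z)$ and $s=N\rho^{-3/2}$. By H4, $sK_b/n\le C$. Since $\mathrm e^v-1-v=O(v^2)$ on bounded sets, (1.4) and H4 give
$$\ln\mathbb E\,\mathrm e^{\pm s\xi}\le\frac{Cs^2}n\int K_b(z,\cdot)^2\,\mathrm d\mu\le\frac{CN^2}{nb^d\rho^3}\le CN.$$
The inequality $|v/p|^p\le\mathrm e^{v}+\mathrm e^{-v}$, with $v=s\xi$ and $p=6N$, yields $\|\xi\|_{6N}\le CN/s=C\rho^{3/2}$.

Finally, put $\bar U=\psi/\varphi$ and $\bar V=\varphi/(\psi+\rho)$. As $\hat\varphi_1+\rho\ge\rho$, we have $|U_1-\bar U|+|V_1-\bar V|\le C|\xi|/\rho$ at the point $z$. Hence, at every point,
$$\|U_1-\bar U\|_{6N}+\|V_1-\bar V\|_{6N}\le C\sqrt\rho,\qquad|\bar U-1|+|\bar V-1|\le C(|\psi-\varphi|+\rho).\tag{4.2}$$
The lemma follows from (4.1) and (4.2). ∎

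### 4.2. Total variation of a chaos

**Lemma 4.2.** *For bounded $g:\mathbb X^k\to\mathbb R$, the variable $A_k(g)=\int_{\Delta_k}g\,\mathrm d(X+\mu)^{\otimes k}$ satisfies*
$$\mathbb EA_k(g)=2^k\int g\,\mathrm d\mu^{\otimes k},\qquad\mathbb EA_k(g)^2\le C^kk!\int g^2\,\mathrm d\mu^{\otimes k}.$$

*Proof.* Write $X+\mu=(X-\mu)+2\mu$ and expand the tensor power, a device also used in Lemma 4.2 of [4]. Since $\mu$ has no atoms,
$$A_k(g)=\sum_{S\subset\{1,\dots,k\}}2^{k-|S|}I_{|S|}(g_S),$$
where $g_S$ is obtained by integrating the variables outside $S$ against $\mu$, and $I_0(c)=c$. Only $S=\emptyset$ contributes to the mean. By (1.1) and the Cauchy–Schwarz inequality, each of the $2^k$ terms has second moment at most $C^kk!\int g^2\,\mathrm d\mu^{\otimes k}$. ∎

This completes the proofs of Theorems 2.1 and 2.2.

### 4.3. Other domains

This subsection is not used above. It concerns compact sets $\mathbb X\subset[-M,M]^d$ other than the cube.

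*Compactness alone is not enough.* Take $d=M=1$ and
$$\mathbb X=\{0\}\cup\bigcup_{j\ge1}\Big[\frac1{2j},\frac1{2j-1}\Big],\qquad\varphi=1,\qquad W=2\cdot\mathbf 1_{[1/2,1]},\qquad Y=(-1)^{X(\mathbb X)}.$$
Then $\lambda(\mathbb X)=\ln2$, and (1.2) gives $f_k=(-2)^k/4$. Choose $b=\rho=n^{-1/5}$, and (2.3) with $\alpha=1/10$ and $u_N=N\sqrt{\ln N}$. Since $h^{N+1}=n^{-1/10+o(1)}$, H1–H4 and the additional assumptions of Theorem 2.2 hold. Either theorem would bound the risk by $h^{1+o(1)}$.

Let $B\subset\mathbb X$ be the union of the intervals $[\frac1{2j},\frac1{2j}+\frac h2)$ for $j\le1/(3\sqrt h)$, so that $\lambda(B)\sim\sqrt h/6$. Each of them is preceded by a gap of $\mathbb X$ longer than $h$. Hence $W_h(x-y)=0$ for $x\in B$ and $y\in\mathbb X$, and $\hat r(X)$ does not depend on the points of $X$ in $B$. Conditioning on the sample and on the other points of $X$, we obtain
$$\mathbb E\big(\hat r(X)-r(X)\big)^2\ge\operatorname{var}\big((-1)^{X(B)}\big)=1-\mathrm e^{-4\lambda(B)}\sim\tfrac23\sqrt h.$$
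Both conclusions therefore fail on this set.

*Regular domains.* The conditions of the next proposition hold, for example, when $\mathbb X$ is a convex body and $J(0)>0$.

**Proposition 4.3.** *Theorems 2.1 and 2.2 hold on any compact set $\mathbb X\subset[-M,M]^d$ such that*
$$\lambda\{z\in\mathbb X:\operatorname{dist}(z,\mathbb R^d\setminus\mathbb X)\le t\}\le Ct\quad(t>0),\qquad\liminf_{n\to\infty}\,\inf_{z\in\mathbb X}\int_{\mathbb X}K_b(z,\cdot)\,\mathrm d\lambda>0.$$

*Proof.* The second condition implies that $\mu$ has support $\mathbb X$, so (3.1) holds. It also gives the second half of (4.1), and hence (4.2). The first half of (4.1) holds at points farther than $\sqrt d\,b$ from the complement of $\mathbb X$. By the first condition and H4, the bounded function $\eta=|\psi-\varphi|+\rho$, extended by $0$ outside $\mathbb X$, satisfies $\int\eta^2\,\mathrm d\lambda\le C(b+\rho^2)\le Ch$.

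Define $\bar Q_i$ like $Q_i$, with the bounded functions $\bar U,\bar V$ in place of $U_i,V_i$, and let $T_i'=\int\bar Q_i\,\mathrm d\nu_i$. By (4.2), Step 1 applies with $Q_i-\bar Q_i$ in place of $Q_i-1$. Step 2 applies to the $T_i'$, since $|T_1'|\le C^kZ$. Step 3 is unchanged, thanks to the first condition.

It remains to bound $\mathbb E(T_1'-T_1|X)$. By (4.2), $|\bar Q_1(x,y)-1|\le C^k\sum_j(\eta(x_j)+\eta(y_j))$. The first formula of Lemma 4.2, applied in $y$, gives
$$|\mathbb E(T_1'-T_1|X)|\le\frac{C^k}{k!}A_k(g),\qquad g(x)=\sum_{j=1}^k(\eta+W_h*\eta)(x_j).$$
Convolution by $W_h$ is a contraction of $\mathbb L^2(\lambda)$, so Lemma 4.2 bounds the second moment of the right-hand side by $C^kh$. Lemma 3.1 thus remains valid, and so do both theorems. ∎
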